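\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\y}{\underline{y}}
\newcommand{\ty}{\underline{\tilde y}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Poisson Upper Bound on the ML Decoding Performance of Long Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a new weight-spectrum bound on the maximum-likelihood~(ML) word-error probability of binary linear codes over the additive white Gaussian noise~(AWGN) channel. Let $\lambda$ be the union bound conditioned on the unordered received components. No union bound over a permutation-invariant Gallager region, the tangential-sphere bound included, is smaller than $\Ex\min\{1,\lambda\}$. Firstly, we derive a finite-length bound that has both this quantity and the bound of Ma, Liu and Bai as special cases. Secondly, we show that at fixed noise level and large length $n$, $\min\{1,\lambda\}$ can be replaced by $1-e^{-\lambda}$ at the cost of a factor $1+O(n^{-1/7})$. This holds for every code of dimension at least two whose minimum distance is at least a fixed fraction of $n$. For a general ensemble, the replacement applies to the weights $\delta n\le d\le(1-\delta)n$ with $A_d\le e^{-\delta n}\binom nd$, where $\delta>0$ is fixed. Thirdly, we prove that the new bound is asymptotically exact for random linear codes of any fixed rate in $(0,1)$. For their spectrum, between the critical rate and capacity, it improves the random coding union bound by the limiting factor $\Gamma(2-\rho)<1$, where $\rho$ is Gallager's parameter, and no bound based on the average spectrum can gain more.
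\end{abstract}

\section{Introduction}

The ML decoding error probability of a linear code can rarely be computed, so it is usually bounded in terms of the weight spectrum $\{A_d\}$. Many of the best bounds~\cite{Sason06} come from Gallager's first bounding technique~(GFBT),
\begin{equation}\label{gfbt}
\Pr\{E\}\le\Pr\{E,\y\in\cR\}+\Pr\{\y\notin\cR\},
\end{equation}
followed by a union bound on the first term. Here $E$ is the error event, $\y$ is the received vector and $\cR$ is a chosen region. A ball gives the Divsalar bound~\cite{Divsalar99}, and a cone gives the tangential-sphere bound~(TSB)~\cite{Poltyrev94}. The refinements of the TSB in~\cite{Yousefi04,Mehrabian06} leave its exponent unchanged, and for random codes of high rate this exponent falls short of the random coding exponent~\cite{Twitto07}. Ma, Liu and Bai~\cite[Theorem~5]{Ma13} defined $\cR$ by a hard-decision list decoder of radius $d^*$ and proved
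\begin{equation}\label{mlb}
\Pr\{E\}\le\min_{0\le d^*\le n}\Big\{\sum_{1\le d\le 2d^*}h(A_d)+B(p_b,n,d^*+1,n)\Big\},
\end{equation}
where $B$ is a binomial tail and $h(A_d)$ is a refined union term. Both are recalled in Sec.~\ref{sec2}.

The choice of region has a natural limit. Let $q_d(\y)$ be the fraction of the $d$-element sets of positions on which the components of $\y$ have a non-positive sum, and let
\begin{equation}\label{lam}
\lambda=\sum_{d\ge1}A_dq_d(\y).
\end{equation}
If $\cR$ is permutation-invariant, then (\ref{gfbt}) with the union bound equals $\Ex[\lambda\one\{\y\in\cR\}+\one\{\y\notin\cR\}]$. This is at least
\begin{equation}\label{U}
U=\Ex\min\{1,\lambda\}.
\end{equation}
In particular, $U$ is at most the TSB. The recent bound of Philosof {\em et al.}~\cite{Philosof25} is the version of $U$ for discrete-output channels. For the binomial spectrum, $U$ is the linear-code form of the random coding union~(RCU) bound~\cite{PPV10}.

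To the best of our knowledge, improving on the RCU bound by a constant factor above the critical rate has required more information than the spectrum. Honda~\cite{Honda15,Honda17} found the exact asymptotics for random codes with mutually independent codewords. For the random linear ensemble, the exponent is known to be tight~\cite{Domb16}.

We show that the spectrum alone yields the bound that independent codewords would give, namely
\begin{equation}\label{Pi}
\Pi_*=\Ex\big[1-e^{-\lambda}\big].
\end{equation}
The noise level is fixed in all asymptotic statements.
\begin{itemize}
\item The main result, Theorem~\ref{main}, replaces the union terms in~(\ref{mlb}) by one term of the form~(\ref{Pi}), up to a factor $1+O(n^{-1/7})$. It applies to all weights $\delta n\le d\le(1-\delta)n$ with $A_d\le e^{-\delta n}\binom nd$, and like~(\ref{mlb}) it needs only a truncated spectrum.
\item Every code of dimension at least two and relative minimum distance at least a fixed $\delta_0>0$ satisfies $\Pr\{E\}\le(1+O(n^{-1/7}))\Pi_*$ (Theorem~\ref{specific}).
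\item For every spectrum, the new term is asymptotically the best one valid for all ensembles of words, linear or not (Proposition~\ref{worst}). For the binomial spectrum of fixed rate, $\Pi_*$ is attained by random linear codes (Theorem~\ref{exact}), and $\Pi_*/U\to\Gamma(2-\rho)<1$ between the critical rate and capacity (Theorem~\ref{ratio}).
\end{itemize}
Since $(1-e^{-1})U\le\Pi_*<U$ for a nonzero code, the gain over $U$ lies in the constant and not in the exponent. The new bound is also harder to evaluate than~(\ref{mlb}).

The idea is to reveal all of $\y$ except the differences within some pairs of nearly equal components. The remaining noise is exactly Gaussian. It is too weak to change $\lambda$ appreciably, but strong enough to make each relevant pair-wise error unlikely. A Gaussian product inequality then takes the place of the union bound.

\textbf{Structure:} Sec.~\ref{sec2} recalls the list decoding argument and proves two inequalities. Sec.~\ref{sec3} derives the finite-length bound, and Sec.~\ref{sec4} deduces the main theorem from it. Sec.~\ref{sec5} treats specific codes and tightness. Sec.~\ref{sec6} gives numerical values and Sec.~\ref{sec7} concludes.

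\section{Preliminaries}\label{sec2}

\subsection{Union Bounds and List Decoding}

We assume that the all-zero codeword is sent with BPSK modulation, so $y_1,\dots,y_n$ are independent $\mathcal N(1,\sigma^2)$ variables. We write $\varphi$, $\Phi$ and $Q=1-\Phi$ for the standard normal density, distribution function and tail, $H$ for the binary entropy in nats, and
\[
\psi(x)=1-e^{-x}.
\]
The function $\psi$ is concave, and $x/(1+x)\le\psi(x)\le\min\{1,x\}$ for $x\ge0$.

A binary word is identified with its support $S\subseteq\{1,\dots,n\}$. It is at least as close to $\y$ as the zero word exactly when $y(S)=\sum_{i\in S}y_i\le0$.

Let $\cC$ be a random family of words, independent of $\y$, with average spectrum $\{A_d\}$. A specific code is a special case. As in~\cite{Shulman99}, we apply a uniformly random permutation to the positions of $\cC$. This changes none of the probabilities to be bounded, and gives
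\[
\Pr\{S\in\cC\}=\nu(S):=A_{|S|}\Big/\binom n{|S|}.
\]
For a family $\cA$ of words, let $\nu(\cA)=\sum_{S\in\cA}\nu(S)$ and $\lambda_\cA=\nu(\{S\in\cA:y(S)\le0\})$. For a set $\cD$ of positive weights, $\lambda_\cD=\sum_{d\in\cD}A_dq_d(\y)$ is this quantity for the family of all words with weight in $\cD$.

Fix $0\le d^*\le n$. From now on $\cR$ is the set of vectors with at most $d^*$ non-positive components. Put $p_b=Q(1/\sigma)$ and $Q_d=Q(\sqrt d/\sigma)$. Let $B(p,N,a,b)$ be the probability that a binomial variable with $\max\{N,0\}$ trials and success probability $p$ lies in $[a,b]$. Thus $\Pr\{\y\notin\cR\}=B(p_b,n,d^*+1,n)$. The terms in~(\ref{mlb}) are
\[
h(A_d)=\min\left\{\begin{array}{l}A_dQ_dB(p_b,n-d,0,d^*-1),\\ (A_d-1)(Q_d-\frac12Q_d^2)B(p_b,n-2d,0,d^*-1)+Q_d\end{array}\right\}.
\]
For a set $\cD$ of weights between $1$ and $\min\{2d^*,n\}$, define
\[
P_\cD=\Pr\{\y\notin\cR,\ \text{or}\ y(S)\le0\text{ for some }S\in\cC\text{ with }|S|\in\cD\}.
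\]

\begin{proposition}[from~\cite{Ma13}]\label{list}
For a binary linear code or an ensemble of such codes,
\begin{equation}\label{split}
\Pr\{E\}\le P_\cD+\sum_{1\le d\le2d^*,\ d\notin\cD}h(A_d).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Consider the decoder that outputs the most likely codeword within Hamming distance $d^*$ of the hard decisions. It is no better than ML decoding, and its error probability does not depend on the codeword sent. It errs only if $\y\notin\cR$ or some nonzero codeword of weight at most $2d^*$ has $y(S)\le0$. By~\cite[Theorem~4]{Ma13}, the probability that $\y\in\cR$ and some codeword of weight $d$ has $y(S)\le0$ is at most $h(A_d)$.
\end{IEEEproof}

Our task is to bound $P_\cD$. Linearity will play no part in this.

\subsection{A Product Inequality for Half-Spaces}

For $t>0$ define
\[
\ell(t)=-\inf_{a\in\mathbb R}\big\{a^2/2+\ln\Phi(t-a)\big\}.
\]
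The next lemma is a one-sided form of \v Sid\'ak's inequality~\cite{Sidak67}, and we claim no novelty for it. The function $-\ell$ appears in Mulgund's proof of the weak simplex conjecture~\cite[Sec.~5]{Mulgund26}, which combines exponential tilting with a centered correlation inequality of the type in~\cite{NT25}. See also the tilted correlation inequality in~\cite{Minorants26}. We give a direct proof, using a reduction to one dimension as in~\cite{Szarek99}.

\begin{lemma}\label{product}
Let $X_1,\dots,X_m$ be jointly Gaussian $\mathcal N(0,1)$ variables with arbitrary correlations, and let $t_1,\dots,t_m>0$. Then
\[
\Pr\{X_i<t_i\text{ for all }i\}\ge\exp\Big(-\sum_i\ell(t_i)\Big).
\]
Moreover, $\ell(t)\le Q(t)\big(1+O(t^2Q(t))\big)$ as $t\to\infty$.
\end{lemma}
\begin{IEEEproof}
Write $X_i=\langle e_i,Z\rangle$, with $Z$ a standard Gaussian vector and $e_i$ unit vectors. Let $K_m=\{z:\langle e_i,z\rangle<t_i,\ i\le m\}$ and $p_m=\exp(-\sum_{i\le m}\ell(t_i))$. We prove by induction that
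\[
\Ex[e^{\langle b,Z\rangle};Z\in K_m]\ge p_m\quad\text{for every vector }b.
\]
The case $m=0$ is clear. For the inductive step, put $X=X_m$, $t=t_m$ and
\[
f(x)=\Ex\big[e^{\langle b,Z\rangle}\one\{Z\in K_{m-1}\}\mid X=x\big].
\]
The function $f$ is positive near $0$ and grows at most exponentially. It is log-concave, since marginals of log-concave functions are log-concave~\cite{Prekopa73}. The induction hypothesis gives $\Ex[f(X)e^{-aX}]\ge p_{m-1}$ for every $a$.

As $a$ varies, the mean of $\mathcal N(a,1)$ conditioned to $(-\infty,t)$ takes every value below $t$. Hence there is $f_0(x)=\mu e^{ax}$, $\mu>0$, such that
\begin{equation}\label{match}
\Ex[(f-f_0)(X)\,l(X);X<t]=0\quad\text{for every affine function }l.
\end{equation}
We claim that $\Ex[f(X)e^{-aX}]\le\mu$. If $f=f_0$ almost everywhere on $(-\infty,t)$, then concavity of $\ln(f/f_0)$ gives $f\le f_0$ everywhere, and the claim follows.

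Otherwise, the interval $\{f>f_0\}$ meets $(-\infty,t)$ in an interval with endpoints $x_1<x_2$. If $x_1=-\infty$, then $l(x)=x_2-x$ contradicts~(\ref{match}). If $x_1$ is finite and $x_2=t$, then $l(x)=x-x_1$ does. So $-\infty<x_1<x_2<t$, and $f\le f_0$ on $[t,\infty)$. Let $l$ agree with $e^{-ax}$ at $x_1$ and $x_2$. By convexity, $(f-f_0)(x)(e^{-ax}-l(x))\le0$ for all $x$. Now (\ref{match}) gives $\Ex[(f-f_0)(X)e^{-aX};X<t]\le0$, and the claim follows again. Therefore
\[
\Ex[f(X);X<t]=\mu e^{a^2/2}\Phi(t-a)\ge p_{m-1}e^{-\ell(t)}=p_m.
\]

For the last assertion, note that $k(a)=a^2/2+\ln\Phi(t-a)=\ln\Ex[e^{aX};X<t]$ is convex. With $r=\varphi(t)/\Phi(t)$ we have $k'(0)=-r$. Since $tr\to0$, we also have $k'(2r)=r(1+o(1))>0$ for large $t$. Thus $\ell(t)\le-\ln\Phi(t)+2r^2$, and $r=O(tQ(t))$.
\end{IEEEproof}

\subsection{Tails of Sums of Random Signs}

\begin{lemma}\label{growth}
For all $K,\alpha>0$ there are $c,C>0$ with the following property. Let $W=\sum_ia_i\varepsilon_i$ have at most $n$ terms, where the $\varepsilon_i$ are independent uniform signs and $\sum_ia_i^2\le Kn$. Then
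\[
\Pr\{W\ge x+z\}\le Ce^{-cz}\Pr\{W\ge x\}\quad\text{for }x\ge\alpha n,\ z\ge0.
\]
\end{lemma}
\begin{IEEEproof}
We may assume $a_i\ge0$. The coefficients larger than $M=2K/\alpha$ sum to at most $\alpha n/2$. Condition on their signs. The event $W\ge x$ becomes $W'\ge x'$, where $W'$ is the sum of the other terms and $x'\ge\alpha n/2$. Flipping one sign at a time, as in Stein's method, gives
\begin{align*}
x'\Pr\{W'\ge x'\}\le\Ex[W';W'\ge x']&=\sum_{i:\,a_i\le M}a_i\Pr\{\varepsilon_i=1,\ x'\le W'<x'+2a_i\}\\
&\le n\sqrt K\,\Pr\{x'\le W'<x'+2M\}.
\end{align*}
Hence $\Pr\{W\ge x+2M\}\le e^{-\alpha/(2\sqrt K)}\Pr\{W\ge x\}$. Iterating proves the lemma.
\end{IEEEproof}

\section{Upper Bounds Using Hidden Pairs}\label{sec3}

The following procedure generates side information that is used only in the analysis. Its parameters are $0<\tau\le\sigma/2$ and $\kappa\ge0$. Step S2 splits a density into a mixture, in the manner of~\cite{Nummelin78}.

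\begin{algorithm}[Hiding small differences]\label{hide}\mbox{}
\begin{enumerate}
\item[S1.] Choose $\lfloor n/2\rfloor$ disjoint pairs of positions uniformly at random. For a chosen pair $\{a,b\}$ with $a<b$, put $u=(y_a+y_b)/2$ and $v=(y_a-y_b)/2$.
\item[S2.] Independently for each chosen pair, declare it {\em hidden} with probability
\begin{equation}\label{mark}
\one\{|u|\ge\kappa\}\exp\Big(\frac{v^2}{\sigma^2}-\frac{v^2}{2\tau^2}\Big),
\end{equation}
and {\em visible} otherwise.
\item[S3.] Form $\ty$ from $\y$ by replacing both components of each hidden pair by their mean $u$. The output $G$ consists of the pairs, their labels and $\ty$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{gauss}
Given $G$ and $\cC$, the variables $v$ of the hidden pairs are independent $\mathcal N(0,\tau^2)$ variables.
\end{lemma}
\begin{IEEEproof}
The family $\cC$ is independent of $(\y,G)$. Given the chosen pairs, all the variables $u$ and $v$ and the unpaired component, if any, are independent. Each $v$ has density proportional to $e^{-v^2/\sigma^2}$. Multiplying by~(\ref{mark}) and applying Bayes' rule proves the lemma.
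\end{IEEEproof}

A word $S$ {\em splits} a pair if it contains exactly one of its positions. Let $j_S$ be the number of hidden pairs split by $S$, and put
\[
s_S=\tau\sqrt{j_S},\qquad t_S=\tilde y(S)/s_S\quad(j_S\ge1).
\]
Then $y(S)=\tilde y(S)+\sum\pm v$, where the sum is over these $j_S$ pairs and each sign records which position lies in $S$. By Lemma~\ref{gauss}, $\Pr\{y(S)\le0\mid G\}=Q(t_S)$.

\begin{theorem}\label{finite}
Let $\cF$ be a family of words, chosen as a measurable function of $G$, such that $|S|\in\cD$, $j_S\ge1$ and $t_S>0$ for all $S\in\cF$. Put $L=\sum_{S\in\cF}\nu(S)\ell(t_S)$. Then, for every $n$,
\begin{equation}\label{finiteeq}
P_\cD\le\Ex\min\Big\{1,\ \psi(L)+\Ex\big[\min\{1,\lambda_\cD-\lambda_\cF+\one\{\y\notin\cR\}\}\,\big|\,G\big]\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{product} and~\ref{gauss}, given $G$ and $\cC$, the probability that some $S\in\cC\cap\cF$ has $y(S)\le0$ is at most $\psi(\sum_{S\in\cC\cap\cF}\ell(t_S))$. By Jensen's inequality, its average over $\cC$ is at most $\psi(L)$.

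Given $G$ and $\y$, consider the event that $\y\notin\cR$ or some $S\in\cC\setminus\cF$ with $|S|\in\cD$ has $y(S)\le0$. By the union bound, its probability is at most the inner minimum in~(\ref{finiteeq}). We add the two estimates conditionally on $G$, truncate at $1$ and average.
\end{IEEEproof}

{\bf Remark.} With $\cD=\emptyset$, (\ref{split}) and (\ref{finiteeq}) give exactly~(\ref{mlb}). With $d^*=n$, $\cD=\{1,\dots,n\}$ and $\cF=\emptyset$, they give $U$. So the optimized bound is no looser than~(\ref{mlb}), $U$ or the TSB at any length.

\section{The Poisson Bound}\label{sec4}

Fix $\sigma>0$ and $0<\delta<1/2$. Call a weight $d$ {\em $\delta$-regular} if
\begin{equation}\label{regular}
\delta n\le d\le(1-\delta)n\quad\text{and}\quad A_d\le e^{-\delta n}\binom nd.
\end{equation}
In this section $\cD$ consists of $\delta$-regular weights, except in~(\ref{lower}). The letters $c,C$ denote positive constants that may change from line to line. All constants depend only on $\sigma$ and $\delta$, and $n$ is assumed large in terms of $\sigma$ and $\delta$. We write $\epsilon=n^{-1/7}$.

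\subsection{Typical Vectors and the Choice of $\cF$}

Fix $0<\beta<1/2$ with $2\beta\ln2+H(\beta)<\delta/2$. Call $\y$ {\em typical} if
\begin{enumerate}
\item[T1.] $\sum_iy_i\ge\delta n/4$;
\item[T2.] $\|\y\|^2\le Kn$;
\item[T3.] no interval of length $2\kappa$ contains more than $\beta n$ components of $\y$.
\end{enumerate}

\begin{lemma}\label{typical}
For any nonempty set $\cD$ of positive weights, with $A=\sum_{d\in\cD}A_d$,
\begin{equation}\label{lower}
\Ex\psi(\lambda_\cD)\ge\psi(A)\,Q_{\max\cD}.
\end{equation}
The constants $K,\kappa>0$ can be chosen so that, for every set $\cD$ of $\delta$-regular weights,
\[
\Ex[\psi(\lambda_\cD);\y\text{ is not typical}]\le e^{-cn}\,\Ex\psi(\lambda_\cD).
\]
\end{lemma}
\begin{IEEEproof}
Assume $A>0$. Since $\lambda_\cD\le A$, concavity gives $\psi(\lambda_\cD)\ge\psi(A)\lambda_\cD/A$. Together with $\Ex\lambda_\cD=\sum_{d\in\cD}A_dQ_d$, this proves~(\ref{lower}).

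T1 fails with probability at most $e^{-(1-\delta/2)n/(2\sigma^2)}$. For large $K$, T2 fails with probability at most $e^{-n/\sigma^2}$. For small $\kappa$, T3 fails with probability at most $2^n(2\kappa/\sigma)^{\beta n-1}\le e^{-n/\sigma^2}$. The sum of these probabilities is at most $e^{-cn}Q(\sqrt{(1-\delta)n}/\sigma)$. Now use $\psi(\lambda_\cD)\le\psi(A)$ and~(\ref{lower}).
\end{IEEEproof}

We run Algorithm~\ref{hide} with this $\kappa$ and with
\[
\tau=n^{-1/3}\ln n.
\]
Let $\Delta$ be the event that $|v|\le\tau\sqrt{8\ln n}$ for all hidden pairs. The probability~(\ref{mark}) is at most $e^{-v^2/(4\tau^2)}$. With Lemma~\ref{gauss}, this gives
\begin{equation}\label{narrow}
\Pr\{\Delta^c\mid\y\}\le1/n,\qquad\Pr\{\Delta^c\mid G\}\le1/n.
\end{equation}
Hidden pairs have $|u|\ge\kappa$, so on $\Delta$ the vectors $\y$ and $\ty$ have the same hard decisions.

Let $w(S)$ be the sum of $(y_a-y_b)/2$ over the visible pairs $\{a,b\}$ with $a\in S$ and $b\notin S$. Put $t_0=\sqrt{2\ln n}$ and $\alpha=\delta^2/32$, and let $c_0>0$ be the constant fixed in the proof of Lemma~\ref{bad}. Among the words with weight in $\cD$, define
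\begin{align*}
\cM&=\{S:\ j_S\ge c_0\tau n,\ t_S\le s_S\ln^3n\},\\
\cF&=\{S\in\cM:\ t_S>t_0\},\\
\cS&=\{S\in\cM:\ t_S\le t_0,\ w(S)\le-2\alpha n\},
\end{align*}
except that $\cS=\emptyset$ if $\|\ty\|^2>Kn$. Let $\cB$ consist of the words with weight in $\cD$ that lie in neither $\cF$ nor $\cS$. All four families are determined by $G$. If $j_S\ge c_0\tau n$, then
\begin{equation}\label{srange}
c_0\ln^3n\le s_S^2\le\tau^2n.
\end{equation}

A {\em hidden orbit} is a class of words obtained from one another by exchanging the two positions within any of the hidden pairs. A {\em visible orbit} is defined likewise. On either kind of orbit, $\nu(S)$ and $j_S$ are constant. On a hidden orbit, $\tilde y(S)$ is constant and the signs in $y(S)=\tilde y(S)+\sum\pm v$ run through all patterns. On a visible orbit, $\tilde y(S)-w(S)$ is constant and the signs in $w(S)$ run through all patterns.

\subsection{Three Estimates}

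For $\cA\in\{\cM,\cF\}$ put $\Lambda_\cA=\Ex[\lambda_\cA\mid G]=\sum_{S\in\cA}\nu(S)Q(t_S)$. The first estimate says that the hidden noise has little effect on $\lambda_\cA$.

\begin{lemma}\label{conc}
For $\cA\in\{\cM,\cF\}$, we have $\psi(\Lambda_\cA)\le(1+C\epsilon)\,\Ex[\psi(\lambda_\cA)\mid G]$.
\end{lemma}
\begin{IEEEproof}
We condition on $G$ throughout. The family $\cA$ is a union of hidden orbits. Take one, with parameters $j$ and $t$, and let $F$ be the fraction of its words with $y(S)\le0$. Then $\Ex F=Q(t)$.

For two independent uniform words of the orbit, the two Gaussian sums $\sum\pm v$ have a correlation $r$ that is the average of $j$ independent signs. Nelson's hypercontractive inequality~\cite{Nelson73} gives $\Ex[f(X)f(X')]\le\|f\|_{1+|r|}^2$ for jointly Gaussian $\mathcal N(0,1)$ variables with correlation $r$. Therefore
\[
\Ex F^2\le\Ex\,Q(t)^{2/(1+|r|)}\le Q(t)^2\,\Ex e^{a\sqrt j|r|},\qquad a=\frac2{\sqrt j}\ln\frac1{Q(t)}.
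\]
Since $t\le\tau\sqrt j\ln^3n$, we have $a\le C\tau^2\sqrt j\ln^6n\le Cn^{-1/6}\ln^8n\le C\epsilon$. By Hoeffding's inequality $\sqrt j\,r$ has sub-Gaussian tails, so $\Ex F^2\le(1+C\epsilon)(\Ex F)^2$. Minkowski's inequality over the orbits now gives $\Ex\lambda_\cA^2\le(1+C\epsilon)\Lambda_\cA^2$.

Assume $\Lambda_\cA>0$. The function $\psi(x)/x$ is convex and decreasing. Jensen's inequality under the law weighted by $\lambda_\cA/\Lambda_\cA$ yields
\[
\Ex\psi(\lambda_\cA)\ge\frac{\psi((1+C\epsilon)\Lambda_\cA)}{1+C\epsilon}\ge\frac{\psi(\Lambda_\cA)}{1+C\epsilon}.
\]
\end{IEEEproof}

The second estimate disposes of the words in $\cS$, for which $\ell(t_S)$ need not approximate $Q(t_S)$.

\begin{lemma}\label{small}
We have $\nu(\cS)\le\Lambda_\cM/n$.
\end{lemma}
\begin{IEEEproof}
Consider a visible orbit that meets $\cS$, and let $s$ be its common value of $s_S$. Let $x\le-2\alpha n$ be the largest value of $w$ on its members in $\cS$. Every word of the orbit with $w\le x+s$ has $t_S\le t_0+1$. Such a word lies in $\cM$ and has $Q(t_S)\ge n^{-2}$.

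For a uniform word of the orbit, $-w$ is a sum of random signs whose squared coefficients sum to at most $\|\ty\|^2\le Kn$. Also $-(x+s)\ge\alpha n$ by~(\ref{srange}). By Lemma~\ref{growth}, the number of words with $w\le x$ is at most $Ce^{-cs}$ times the number with $w\le x+s$. By~(\ref{srange}), $Ce^{-cs}\le n^{-3}$. Summing over the orbits completes the proof.
\end{IEEEproof}

The third estimate handles the remaining words. Put $\theta=e^{-\delta n/2}$. By~(\ref{regular}), any family of at most $e^{\delta n/2}$ words with weights in $\cD$ has $\nu$-mass at most $\theta$.

\begin{lemma}\label{bad}
For typical $\y$, we have $\Ex[\one_\Delta\lambda_\cB\mid\y]\le Cn^{-2/3}\lambda_\cD+2\theta$.
\end{lemma}
\begin{IEEEproof}
Fix a typical $\y$. Since $\|\ty\|\le\|\y\|$, each $S\in\cB$ falls under at least one of the three cases below.

We first record a variance bound. For a pair $e$ of positions, let $I_e$ indicate that $e$ is chosen in S1. Then $1/n\le\Ex I_e\le2/n$, and $\Ex[I_eI_f]\le(1+C/n)\Ex I_e\Ex I_f$ for $e\ne f$. Hence, for $X=\sum_ex_eI_e$ with $x_e\ge0$,
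\begin{equation}\label{var}
\operatorname{Var}X\le\sum_ex_e^2\,\Ex I_e+\frac Cn(\Ex X)^2.
\end{equation}
The same proof gives~(\ref{var}) when $I_e$ indicates that $e$ is chosen and hidden.

{\em Case 1: $j_S<c_0\tau n$.} Partition $\{x:\kappa\le|x|\le\sqrt{K/\beta}\}$ into at most $C/\tau$ intervals of length at most $\tau$. The positions whose components lie in one interval form a {\em cell}. By T2 and T3, at most $2\beta n$ positions belong to no cell. For the $i$th cell, let $r_i$ be the smaller of the numbers of its positions inside and outside $S$. The number of words with $\sum_ir_i\le\beta n$ is at most
\[
2^{C/\tau}\,2^{2\beta n}e^{nH(\beta)}\le e^{\delta n/2},
\]
so these words contribute at most $\theta$.

Any other word splits at least $\sum_ir_i^2\ge c\tau n^2$ pairs of positions within cells, by the Cauchy--Schwarz inequality. Each such pair has $|u|\ge\kappa$ and $|v|\le\tau/2$, so it is chosen and hidden with probability at least $e^{-1/8}/n$. We can therefore fix $c_0$ so that $\Ex j_S\ge2c_0\tau n$. By~(\ref{var}) and Chebyshev's inequality, $\Pr\{j_S<c_0\tau n\}\le C/(\tau n)\le Cn^{-2/3}$. The expected contribution of this case is at most $Cn^{-2/3}\lambda_\cD+\theta$.

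{\em Case 2: $w(S)>-2\alpha n$.} Only words with $y(S)\le0$ contribute. Define $w^*(S)$ like $w(S)$, but using all chosen pairs. By T1,
\[
\sum_{a\in S,\,b\notin S}(y_a-y_b)=ny(S)-|S|\sum_iy_i\le-\delta^2n^2/4,
\]
so $\Ex w^*(S)\le-4\alpha n$. Applying~(\ref{var}) separately to the positive and negative terms and using T2, we get $\operatorname{Var}w^*(S)\le Cn$. On $\Delta$ we have $|w(S)-w^*(S)|\le n\tau\sqrt{8\ln n}\le\alpha n$. By Chebyshev's inequality, the expected contribution of this case on $\Delta$ is at most $C\lambda_\cD/n$.

{\em Case 3: $j_S\ge c_0\tau n$ and $\tilde y(S)>s_S^2\ln^3n$.} Let $N(x)$ be the $\nu$-mass of the words with $|S|\in\cD$ and $y(S)\le x$, so that $N(0)=\lambda_\cD$. Call $S$ {\em frozen} if $\max_{a\in S}y_a<\min_{b\notin S}y_b+\kappa$. Once the minimizing position $b$ is specified, a frozen word is determined outside the positions with components in $[y_b,y_b+\kappa)$. By T3 there are at most $n2^{\beta n}\le e^{\delta n/2}$ frozen words.

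If $S$ is not frozen, exchanging one position of $S$ for one outside $S$ lowers $y(S)$ by at least $\kappa$. Each word arises from at most $n^2/4$ words in this way. Hence $N(x+\kappa)\le\theta+(n^2/4)N(x)$, and so
\begin{equation}\label{N}
N(x)\le n^{2\lceil x/\kappa\rceil}(\lambda_\cD+\theta),\qquad x\ge0.
\end{equation}

The words of Case 3 form hidden orbits. Take one, with $\tilde y(S)=m$ and $s_S=s$. By~(\ref{srange}), $m>1$. On $\Delta$, Hoeffding's inequality bounds the fraction of its words with $y(S)\le0$ by
\[
\exp\Big(-\frac{m^2}{16s^2\ln n}\Big)\le\exp\Big(-\frac{m\ln^2n}{16}\Big).
\]
By symmetry, at least half of its words have $y(S)\le m$. So the orbits with $i-1<m\le i$ have total mass at most $2N(i)$. By~(\ref{N}), the contribution of this case on $\Delta$ is at most
\[
\sum_{i\ge2}2N(i)e^{-(i-1)(\ln^2n)/16}\le(\lambda_\cD+\theta)/n.
\]
Adding the three cases proves the lemma.
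\end{IEEEproof}

\subsection{The Main Result}

Define
\begin{equation}\label{PiD}
\Pi(d^*,\cD)=\Ex\big[1-e^{-\lambda_\cD};\ \y\in\cR\big]+B(p_b,n,d^*+1,n).
\end{equation}
This depends on the code only through $\{A_d:d\in\cD\}$.

\begin{theorem}\label{main}
For every $\sigma>0$ and $0<\delta<1/2$ there are $C$ and $n_0$ such that the following holds for $n\ge n_0$. For every random family of words, every $d^*$ and every set $\cD$ of $\delta$-regular weights not exceeding $2d^*$,
\begin{equation}\label{mainP}
P_\cD\le(1+Cn^{-1/7})\,\Pi(d^*,\cD).
\end{equation}
Consequently, every binary linear code or ensemble of such codes satisfies
\begin{equation}\label{maineq}
\Pr\{E\}\le\min_{d^*,\,\cD}\Big\{(1+Cn^{-1/7})\,\Pi(d^*,\cD)+\sum_{1\le d\le2d^*,\ d\notin\cD}h(A_d)\Big\},
\end{equation}
where the minimum is over the same $d^*$ and $\cD$.
\end{theorem}
\begin{IEEEproof}
Let $\xi=1-\one\{\y\in\cR\}e^{-\lambda_\cD}$ and $\Pi=\Pi(d^*,\cD)=\Ex\xi$. Note that $\xi\ge\psi(\lambda_\cD)$ and $\xi\ge\one\{\y\notin\cR\}$. Put $b=\min\{1,\lambda_\cB\}$, and let
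\[
\Omega=\{\Lambda_\cM\le\ln n,\ \ty\in\cR\},
\]
an event determined by $G$. Since $\lambda_\cD-\lambda_\cF=\lambda_\cS+\lambda_\cB$, Theorem~\ref{finite} gives
\begin{equation}\label{four}
P_\cD\le\Pr\{\Omega^c\}+\Pr\{\Omega,\y\notin\cR\}+\Ex[\nu(\cS);\Omega]+\Ex[\psi(L)+b;\Omega].
\end{equation}
We bound the four terms in turn.

If $\Lambda_\cM>\ln n$, then $\Ex[\xi\mid G]\ge1-C\epsilon$ by Lemma~\ref{conc}. If $\ty\notin\cR$, the same holds by~(\ref{narrow}). So the first term is at most $(1+C\epsilon)\Ex[\xi;\Omega^c]$.

The second term is at most $\Pr\{\Delta^c,\y\notin\cR\}\le\Pi/n$, by~(\ref{narrow}).

From $x\le(1+x)\psi(x)$ and Lemma~\ref{conc} we obtain
\begin{equation}\label{trunc}
\Ex[\Lambda_\cM;\Omega]\le(1+\ln n)\,\Ex\psi(\Lambda_\cM)\le C\,\Pi\ln n.
\end{equation}
By Lemma~\ref{small}, the third term is therefore at most $C\epsilon\Pi$.

For the fourth term, Lemma~\ref{product} gives $L\le(1+C\epsilon)\Lambda_\cF$, because $t_S>t_0$ on $\cF$. By concavity and Lemma~\ref{conc}, $\psi(L)\le(1+C\epsilon)\Ex[\psi(\lambda_\cF)\mid G]$. For all $a,b\ge0$ we have
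\[
\psi(a)+b\le\psi(a+b)+\psi(a)\psi(b)+b\psi(b)\le(1+2b)\psi(a+b).
\]
Take $a=\lambda_\cF$ and use $\lambda_\cF+b\le\lambda_\cD$. The fourth term is then at most
\[
(1+C\epsilon)\big(\Ex[\xi;\Omega]+2\,\Ex[b\,\psi(\lambda_\cD);\Omega]\big).
\]

It remains to show that $\Ex[b\,\psi(\lambda_\cD);\Omega]\le C\epsilon\Pi$. By Lemma~\ref{typical} and~(\ref{narrow}), atypical vectors and the event $\Delta^c$ together contribute at most $2\Pi/n$. For typical $\y$, on $\Delta$, there are three possibilities.
\begin{itemize}
\item If $\lambda_\cD\le n^{1/3}$, Lemma~\ref{bad} gives $\Ex[b\one_\Delta\mid\y]\le Cn^{-1/3}$. The contribution is at most $Cn^{-1/3}\Pi$.
\item If $\lambda_\cD>n^{1/3}$, the event $\Delta\cap\{\lambda_\cB\ge\lambda_\cD/2\}$ has probability at most $Cn^{-2/3}$ given $\y$, by Lemma~\ref{bad} and Markov's inequality. Its contribution is at most $Cn^{-2/3}\Pi$.
\item Otherwise $\lambda_\cM\ge\lambda_\cD-\lambda_\cB>n^{1/3}/2$. By Markov's inequality given $G$ and~(\ref{trunc}), this occurs together with $\Omega$ with probability at most $Cn^{-1/3}\Pi\ln n$.
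\end{itemize}
Substituting into~(\ref{four}) proves~(\ref{mainP}). Proposition~\ref{list} then gives~(\ref{maineq}).
\end{IEEEproof}

{\bf Remark.} Replacing $1-e^{-\lambda_\cD}$ by $\lambda_\cD$ in~(\ref{PiD}) and applying~\cite[Lemma~2]{Ma13} returns the terms $A_dQ_dB(p_b,n-d,0,d^*-1)$. Each is at most $h(A_d)/(1-Q_d/2)$, and $Q_d$ is exponentially small for $d\in\cD$. Thus, up to a factor $1+O(n^{-1/7})$, the bound~(\ref{mlb}) is a relaxation of~(\ref{maineq}) for every admissible $\cD$.

\section{Adaptations and Tightness of the Poisson Bound}\label{sec5}

\subsection{Bounds for Specific Codes}

\begin{theorem}\label{specific}
Fix $\sigma>0$ and $0<\delta_0<1$. There are $C$ and $n_0$ such that every binary linear $[n,k]$ code with $n\ge n_0$, $k\ge2$ and minimum distance at least $\delta_0n$ satisfies
\[
\Pr\{E\}\le(1+Cn^{-1/7})\,\Ex\big[1-e^{-\lambda}\big].
\]
\end{theorem}
\begin{IEEEproof}
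Put $\delta=\delta_0/4$ and $r=\lfloor\delta_0n/5\rfloor$, and let $\cD$ consist of the weights $\delta_0n\le d\le(1-\delta)n$. Take a codeword of weight $d\in\cD$ and exchange $r$ of its ones with $r$ of its zeros. This gives $\binom dr\binom{n-d}r\ge5^r\ge e^{\delta n}$ words of weight $d$. Different codewords give disjoint sets of words, since $4r<\delta_0n$. So every $d\in\cD$ is $\delta$-regular.

Apply~(\ref{maineq}) with $d^*=n$. At most one codeword has weight above $(1-\delta)n$, and its term is at most $Q(\sqrt{3n/4}/\sigma)$. A two-dimensional subcode contains a nonzero word of weight at most $2n/3$. By~(\ref{lower}), $\Pi_*\ge\psi(1)Q(\sqrt{2n/3}/\sigma)$, so the extra term is exponentially small relative to $\Pi_*$.
\end{IEEEproof}

\subsection{Tightness for a Given Spectrum}

\begin{proposition}\label{worst}
Let $0\le A_d\le\binom nd$ for all $d$. Under the assumptions of Theorem~\ref{main}, the largest value of $P_\cD$ over all random families of words with average spectrum $\{A_d\}$ lies between $\Pi(d^*,\cD)$ and $(1+Cn^{-1/7})\Pi(d^*,\cD)$.
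\end{proposition}
\begin{IEEEproof}
The upper bound is~(\ref{mainP}). For the lower bound, include each word $S$ independently with probability $\nu(S)$. Given $\y$, the probability that no included word has $|S|\in\cD$ and $y(S)\le0$ is a product of factors $1-\nu(S)$. It is therefore at most $e^{-\lambda_\cD}$.
\end{IEEEproof}

{\bf Remark.} The family in this proof is not linear. For non-binomial spectra, linearity may allow further competitors to be discarded, as in Proposition~\ref{list} or in the typical-pairs method~\cite{Aji01}. We do not claim optimality among linear codes for such spectra. For the binomial spectrum we prove it next.

\subsection{Exactness for Random Linear Codes}

The {\em random linear code} is a uniformly random $k$-dimensional subspace of $\mathbb F_2^n$. It has the {\em binomial spectrum}
\begin{equation}\label{binom}
A_d=p\binom nd\quad(d\ge1),\qquad p=\frac{2^k-1}{2^n-1}.
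\end{equation}

\begin{theorem}\label{exact}
Fix $\sigma>0$ and let $k/n\to R\in(0,1)$. Every ensemble of binary linear codes with average spectrum~(\ref{binom}) satisfies $\Pr\{E\}\le(1+O(n^{-1/7}))\Pi_*$. The random linear code satisfies $\Pr\{E\}=(1+o(1))\Pi_*$.
\end{theorem}
\begin{IEEEproof}
Choose a small $\omega>0$ with $\omega/(2\sigma^2)<H(\omega)<(1-R)\ln2$. Applying~(\ref{lower}) to the single weight $\lceil\omega n\rceil$ gives
\[
\Pi_*\ge p\exp\big(n[H(\omega)-\omega/(2\sigma^2)]-o(n)\big).
\]
Choose $0<\delta<\min\{1/2,(1-R)\ln2\}$ with $H(\delta)<H(\omega)-\omega/(2\sigma^2)$, and let $\cD$ consist of the weights in $[\delta n,(1-\delta)n]$. These weights are $\delta$-regular. The other positive weights have $\sum A_d\le2pe^{nH(\delta)}\le e^{-cn}\Pi_*$. The upper bound follows from~(\ref{maineq}) with $d^*=n$.

By Lemma~\ref{typical} and the same estimate, atypical vectors contribute $o(\Pi_*)$ to $\Pi_*$. Fix a typical $\y$, and let $\cH=\{S\ne\emptyset:y(S)\le0\}$ and $Z=|\cC\cap\cH|$, so that $\Ex Z=p|\cH|=\lambda$. Ties have probability zero, so it suffices to prove that
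\[
\Pr\{Z\ge1\}\ge(1-o(1))\psi(\lambda)
\]
uniformly in typical $\y$.

For fixed $i$, any $i$ linearly independent words all lie in $\cC$ with probability $\prod_{l=0}^{i-1}\frac{2^k-2^l}{2^n-2^l}$, which is at most $p^i$ and asymptotic to $p^i$. In particular $\Ex Z^2\le\lambda+\lambda^2$, so $\Pr\{Z\ge1\}\ge\lambda/(1+\lambda)$. Fix a large $J$. If $\lambda\notin[1/J,J]$, this is at least $\frac J{J+1}\psi(\lambda)$. We may thus assume $\lambda\in[1/J,J]$, which implies $|\cH|\ge e^{\delta n}/J$.

Call a word $S'$ {\em light} if it has fewer than $\beta n$ positions with $|y_i|\ge\kappa$. By T3, there are at most $2^{\beta n}e^{nH(\beta)}=o(|\cH|)$ light words. We claim that, uniformly over all other $S'$,
\begin{equation}\label{shift}
|\cH\cap(\cH+S')|=o(|\cH|),
\end{equation}
where addition is in $\mathbb F_2^n$.

Let $S$ be a uniform word, and put $\varepsilon_i=-1$ on $S$ and $\varepsilon_i=1$ elsewhere. Let $W_1=\sum_{i\notin S'}\varepsilon_iy_i$, $W_2=\sum_{i\in S'}\varepsilon_iy_i$ and $x=\sum_iy_i\ge\delta n/4$. Then $y(S)\le0$ means $W_1+W_2\ge x$, and $y(S+S')\le0$ means $W_1-W_2\ge x$. Together they imply $W_1\ge x$. The Erd\H os--Littlewood--Offord inequality~\cite{Erdos45} states that a sum of random signs with $m$ coefficients of magnitude at least $\kappa$ falls in a given open interval of length $2\kappa$ with probability $O(m^{-1/2})$. By symmetry, it follows that $\Pr\{W_2\ge n^{1/4}\}\ge1/4$. Lemma~\ref{growth} now gives
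\[
2^{-n}(|\cH|+1)\ge\tfrac14\Pr\{W_1\ge x-n^{1/4}\}\ge ce^{cn^{1/4}}\Pr\{W_1\ge x\},
\]
which proves~(\ref{shift}).

Let $i\ge2$, and let $S_1,\dots,S_i$ be independent and uniform in $\cH$. The word $S_2+\dots+S_i$ takes each value with probability at most $1/|\cH|$, so it is light with probability $o(1)$. By~(\ref{shift}), $S_1+\dots+S_i\in\cH$ with probability $o(1)$.

Now fix $j$ and consider ordered $j$-tuples of distinct words of $\cH$. In a tuple of rank $i<j$, some member is a sum of at least two words of a basis chosen from the tuple. So there are $o(|\cH|^i)$ such tuples. There are $(1-o(1))|\cH|^j$ tuples of rank $j$. Hence
\[
\Ex[Z(Z-1)\cdots(Z-j+1)]=\lambda^j+o(1).
\]
The Bonferroni inequalities give $\Pr\{Z\ge1\}=\psi(\lambda)+o(1)$ uniformly for $\lambda\in[1/J,J]$. Letting $J\to\infty$ completes the proof.
\end{IEEEproof}

{\bf Remark.} Identify $\mathbb F_2^n$ with the field $\mathbb F_{2^n}$, and multiply any fixed $k$-dimensional subspace by a uniform nonzero field element. This ensemble has at most $2^n-1$ codes and has the spectrum~(\ref{binom}). By Theorem~\ref{exact}, its error probability is at most $1+o(1)$ times that of the random linear code.

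\subsection{The Gain over the RCU Bound}

For $0<\rho<1$, put
\[
\gamma=\frac2{(1+\rho)\sigma^2},\qquad g(x)=\ln\frac{1+e^{-\gamma x}}2,\qquad E_0(\rho)=-\ln\Ex e^{\rho g(y_1)}.
\]
Then $E_0$ is Gallager's function, and $R=E_0'(\rho)/\ln2$ runs through the rates strictly between the critical rate and capacity. The calculation below follows Honda's method for independent codewords~\cite{Honda15,Honda17}, where the constant $\Gamma(1-\rho)/\rho$ already appears. We include it to treat $\Pi_*$ and $U$ together.

\begin{theorem}\label{ratio}
Fix $\sigma>0$ and $0<\rho<1$. Let $R=E_0'(\rho)/\ln2$ and $k=\lfloor nR\rfloor$. For the spectrum~(\ref{binom}),
\[
\lim_{n\to\infty}\Pi_*/U=\Gamma(2-\rho)<1.
\]
\end{theorem}
\begin{IEEEproof}
Let $\Pr_\rho$ and $\Ex_\rho$ refer to independent components whose density is that of $y_1$ multiplied by $e^{\rho g(x)+E_0(\rho)}$. Put $\chi(x)=1/(1+e^{\gamma x})$. The product of $\chi$ with this density is an even function, so $\Ex_\rho[y_1\chi(y_1)]=0$. Since $\partial g/\partial\gamma=-x\chi(x)$, it follows that $\Ex_\rho g(y_1)=-R\ln2$.

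Given $\y$, let $T=\sum_ib_iy_i$, where the $b_i$ are independent Bernoulli variables with means $\chi_i=\chi(y_i)$. Define
\[
X=k\ln2+\sum_ig(y_i),\qquad V=\frac1{\sqrt n}\sum_iy_i\chi_i,\qquad r=\Ex[e^{\gamma T};T\le0\mid\y].
\]
Then $e^Xr=2^{k-n}\,|\{S:y(S)\le0\}|$. For either $f(x)=\psi(x)$ or $f(x)=\min\{1,x\}$, a change of measure gives
\begin{equation}\label{tilt}
\Ex f(\lambda)=(1+o(1))\,2^{k\rho}e^{-nE_0(\rho)}\,\Ex_\rho\big[e^{-\rho X}f(e^Xr)\big]+O(2^{k-n}).
\end{equation}

We first estimate $r$. Given $\y$, the sum $T$ has mean $\sqrt nV$, and its summands have bounded third absolute central moments. Its characteristic function at $z$ has modulus at most
\[
\exp\Big(-\sum_i\chi_i(1-\chi_i)(1-\cos zy_i)\Big).
\]
Fix $J>0$. For $|z|\le J$, the function $\chi(x)(1-\chi(x))(1-\cos zx)/z^2$ is bounded and Lipschitz in $z$, uniformly in $x$, and has positive mean. Apply Hoeffding's inequality to it on a finite grid of values of $z$, and also to the conditional variance. With $\Pr_\rho$-probability $1-o(1/n)$, the modulus is then at most $e^{-c_Jnz^2}$ on $[-J,J]$, and the variance is $n\varsigma^2+O(n^{2/3})$, where $\varsigma^2=\Ex_\rho[y_1^2\chi_1(1-\chi_1)]$. Uniformly on this event, Fourier inversion and dominated convergence give
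\[
\sqrt n\,\Ex[\zeta(T)\mid\y]=\varsigma^{-1}\varphi(V/\varsigma)\int\zeta+o(1)
\]
for each continuous integrable $\zeta$ with Fourier transform supported in $[-J,J]$. For large $J$, the function $e^{\gamma x}\one\{x\le0\}$ lies between two such functions whose integrals are arbitrarily close~\cite{Graham81}. So, with $r_0(v)=\varphi(v/\varsigma)/(\gamma\varsigma)$,
\begin{equation}\label{local}
{\Pr}_\rho\{|\sqrt n\,r-r_0(V)|>\eta\}=o(1/n)\quad\text{for every }\eta>0.
\end{equation}

Every nontrivial linear combination of $g(x)$ and $x\chi(x)$ is analytic and nonconstant. Hence $(g(y_1),y_1\chi_1)$ is nonlattice in every direction and has a nonsingular covariance matrix. Let $\varphi_2$ be the centered normal density with this covariance. Stone's local limit theorem~\cite{Stone65} says that the centered sum of $n$ copies falls in a translate $z+I$ of a fixed box with probability $n^{-1}(|I|\varphi_2(z/\sqrt n)+o(1))$, uniformly in $z$. Its one-dimensional form, applied to $X$, gives the total mass of each strip and so controls the tails. Since $\Ex_\rho X=O(1)$, we obtain
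\[
\sqrt n\,\Ex_\rho F\big(X-\tfrac12\ln n,V\big)\to\iint F(x,v)\varphi_2(0,v)\,{\rm d}x\,{\rm d}v
\]
for continuous $F$ with $|F(x,v)|\le Ce^{-c|x|}$.

Apply this to $F(x,v)=e^{-\rho x}f(e^x\max\{r_0(v)\pm\eta,0\})$. Since $f(x)\le x^\rho$ and $r\le1$, the exceptional event in~(\ref{local}) contributes only $o(1/n)$ to the expectation in~(\ref{tilt}). Using the monotonicity of $f$ and letting $\eta\to0$, we get
\[
n^{(1+\rho)/2}\,\Ex_\rho\big[e^{-\rho X}f(e^Xr)\big]\to\int r_0(v)^\rho\varphi_2(0,v)\,{\rm d}v\int_0^\infty\frac{f(x)}{x^{1+\rho}}\,{\rm d}x.
\]
The last term in~(\ref{tilt}) is negligible, because $g\ge-\ln2$ implies $2^{k\rho}e^{-nE_0(\rho)}\ge2^{\rho(k-n)}$. The final integral equals $\Gamma(1-\rho)/\rho$ for $f=\psi$, and $1/(\rho(1-\rho))$ for $f(x)=\min\{1,x\}$. Their ratio is $\Gamma(2-\rho)$.
\end{IEEEproof}

\section{Numerical Results}\label{sec6}

The values in this section are evaluations of limiting formulas for the spectrum~(\ref{binom}).

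\subsection{Comparison with the Bound of Ma, Liu and Bai}

Let $\sigma=1$. Then $p_b\approx0.1587$, and the capacity is about $0.486$ bits. If $d^*<np_b$, the binomial tail in~(\ref{mlb}) is at least $1/2-o(1)$. If $d^*\ge np_b$, the sum contains the weight $d=\lfloor2np_b\rfloor$, for which $B(p_b,n-d,0,d^*-1)\to1$. Hence
\[
h(A_d)=2^{n(R-R_1)+o(n)},\qquad R_1=1-\frac{H(2p_b)-p_b}{\ln2}\approx0.327.
\]
So (\ref{mlb}) is at least $1/2-o(1)$ for every rate from $0.33$ to $0.48$. At these rates the error probability of the random linear code decays exponentially, and $\Pi_*$ gives it to within a factor $1+o(1)$.

\subsection{Comparison with the Best Permutation-Invariant Region}

Theorem~\ref{ratio} gives the following limits.
\begin{center}
\begin{tabular}{c|ccccc}
$\rho$&$0.10$&$0.25$&$0.50$&$0.75$&$0.90$\\\hline
$\lim\Pi_*/U$&$0.962$&$0.919$&$0.886$&$0.906$&$0.951$
\end{tabular}
\end{center}
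Since the TSB is at least $U$, the gain over the TSB is at least as large. By Theorem~\ref{exact}, no valid bound that depends only on the average spectrum has a smaller limiting ratio.

\section{Conclusions}\label{sec7}

At fixed noise level, the union bound over the $\delta$-regular weights of a long code can be replaced by a Poisson expression in the same spectrum, with relative error $O(n^{-1/7})$. The resulting bound sharpens that of Ma, Liu and Bai and is asymptotically exact for random linear codes. For the binomial spectrum between the critical rate and capacity, it improves the RCU bound by the best possible constant. We have not made the constants in Theorem~\ref{main} explicit. Finding a choice of $\cF$ in Theorem~\ref{finite} that is both effective and cheap to evaluate at short lengths remains open.

\end{document}
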